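\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tR}{\widetilde R}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hn}{\widehat\nu}

\begin{document}

\title{From Corruption to Erasure: Optimal Verification for Every Cooperative Bandit Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much verification is needed to remove adversarial corruption from a cooperative bandit altogether. A team of $N$ agents plays $K$ arms for $T$ rounds, and an adversary who sees actions and rewards alters the feedback by an unknown total amount $\Gamma$. An agent may audit a report, without warning, to see the true reward behind it. For finite reward alphabets, we construct an online filter that turns the reports into i.i.d.\ samples from the true distributions, each erased independently with an arbitrarily small constant probability. The law of the entire output is correct to total variation $\delta$ against every adversary, however large $\Gamma$ is. A companion filter handles arbitrary bounded rewards. Hence every protocol designed for clean feedback can be run under attack. When samples are shared, the expected number of audits is $O(\sqrt{KNT\log(NT/\delta)}+\Gamma)$, which is optimal up to a constant factor for $\delta\le1/(NT)$. Verification announced in advance must instead cover $\Omega(NT)$ pulls. As an application, $\nu$ audits give multi-objective team regret $\widetilde O(\sqrt{KNT}+KNT/\nu+\sqrt{KNT\Gamma/\nu})$ without knowledge of $\Gamma$, and we determine the minimax regret up to logarithms. The filter works by sampling from sums of coins whose biases lie outside $[0,1]$.
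\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of corrupted bandits has been built one algorithm at a time. Each objective and each communication model receives its own robust learner, whose regret contains a term that grows with the corruption budget $\Gamma$ \cite{lykouris,gupta,hu}. These learners adapt to an unknown $\Gamma$ when the adversary moves before the arm is chosen. An adversary who sees the arm can force linear regret on any logarithmic-regret algorithm at logarithmic cost \cite{rangi}.

Verification is the natural remedy, but the known schemes are expensive. Rangi et al.\ \cite{rangi} recover logarithmic regret by verifying $O(\sum_k\Delta_k^{-2}\log T)$ rewards, where $\Delta_k$ is the gap of arm $k$. With only $\nu$ verifications they obtain regret $\widetilde O(\min\{\Gamma,T/\sqrt\nu\})$ against the weaker adversary, and they ask for efficient schemes against the stronger one. Shi \cite{shi} brings verification to cooperative multi-objective bandits and asks how much of it is necessary and sufficient. The certified protocol of \cite{shi} uses order $K\Delta_{\min}^{-2}\log T$ verified samples. In both works, regret becomes independent of $\Gamma$ only when the verified samples alone suffice to solve the problem. In the worst case this means verifying a constant fraction of all pulls.

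We keep the environment of \cite{shi} and change how a check is made: the adversary is not told about it, and the agent sees the report as well as the true reward. We call such a check an \emph{audit}. Three questions arise.
\begin{enumerate}
\item \emph{Removal:} can a few audits restore the \emph{distribution} of the feedback, so that no learner has to be redesigned?
\item \emph{Cost:} how many audits does this take when $\Gamma$ is unknown?
\item \emph{Scarce audits:} what regret is possible with fewer?
\end{enumerate}
The first question looks hopeless. If a vanishing fraction of the reports is audited, a few lies will almost always go unnoticed, and they bias whatever is output. Our filter accepts this bias. In the rare runs where it catches a lie, it overcorrects by the amount that cancels the bias of all the other runs.

This paper makes the following contributions.
\begin{itemize}
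\item \textbf{A reduction from corrupted to clean feedback.} Theorem~\ref{thm:main} gives filters that answer every pull immediately and never choose an arm. Behind them, the whole transcript of any protocol is within total variation $\delta$ of a corruption-free transcript. The guarantee does not involve $\Gamma$, which affects only the number of audits.
\item \textbf{The exact order of the audit cost.} The cost is $\Theta(\sqrt{KNT\log(1/\delta)}+\Gamma)$ for $\delta\le1/(NT)$. With the announced verification of \cite{shi} it is $\Omega(NT)$ (Theorem~\ref{thm:opt}).
\item \textbf{The regret--audit--corruption trade-off.} A single parameter of the filter traces out the optimal trade-off for every audit budget, up to logarithms (Theorem~\ref{thm:regret}). It also replaces the factor $\Delta_{\min}^{-2}$ in the threshold of \cite{shi} by $\Delta_{\min}^{-1}$, at an additive cost (Corollary~\ref{cor:gap}).
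\end{itemize}

Several ingredients have precedents. Gouleakis et al.\ \cite{gtz} show that certifying a sum to relative accuracy $\eps$ takes order $1/\eps$ checks, while correcting it in their strong sense takes order $1/\eps^2$. Fotakis et al.\ \cite{ftz} design particular voting mechanisms whose outcome law ignores liars. The inverse-propensity correction that we use is standard in prediction-powered inference \cite{zrnic}, and has been applied to best-arm identification with audited stochastic proxies \cite{ao}. Terms shaped like $\sqrt{T\Gamma/\nu}$ appear in label-efficient prediction \cite{mitra}. Sampling correctors \cite{cgr} repair samples using known structure in place of audits, and nearly nonnegative signed kernels are used in \cite{lou} for reductions between statistical models. To our knowledge, the recovery of the true sampling law from adaptively corrupted data with sublinearly many checks is new.

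\section{Problem Formulation}\label{sec:problem}

\emph{Notation:} We write $[K]=\{1,\dots,K\}$, $\|\cdot\|=\|\cdot\|_\infty$ and $M\triangleq NT$, and we assume $2\le K\le M$. The symbols $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ hides powers of $\log(dM)$.

\subsection{Cooperative Bandits and Team Regret}

Arm $k$ has an unknown law $\cD_k$ on $[0,1]^d$ with mean $\mu_k$. In round $t$ every agent $n$ selects an arm $k_{n,t}$. The pulls are then processed in the order $n=1,\dots,N$, and each produces a fresh clean reward $R_{n,t}\sim\cD_{k_{n,t}}$.

Let $\phi:[0,1]^d\to\mathbb R$ be a known scalarization that is $L$-Lipschitz for $\|\cdot\|$. Monotonicity is not needed. The gaps and the team regret are
\[
\Delta_k\triangleq\max_{k'}\phi(\mu_{k'})-\phi(\mu_k),\qquad
\Reg\triangleq\sum\nolimits_{n,t}\Delta_{k_{n,t}}.
\]

\subsection{Corruption and Audits}

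The adversary knows the instance, the algorithm and the whole past, including earlier audits. After seeing $k_{n,t}$ and $R_{n,t}$, it chooses a \emph{report} $\tR_{n,t}\in[0,1]^d$. Its total corruption is
\[
\hG\triangleq\sum\nolimits_{n,t}\|\tR_{n,t}-R_{n,t}\|,
\]
and $\hG_0$ denotes the number of altered reports. The two coincide for binary rewards and reports. The adversary has \emph{budget} $\Gamma$ if $\hG\le\Gamma$ surely.

The agent sees the report and may then \emph{audit} it, which reveals $R_{n,t}$. This decision may use fresh coins. The total number of audits is $\hn$. Under \emph{announced verification}, the model of \cite{shi}, the agent declares the check before the adversary moves and sees only $R_{n,t}$.

\subsection{Protocols and Filters}

A \emph{protocol} is any randomized rule by which agents choose arms and messages from their feedback and received messages. This includes raw-sample, summary and recommendation sharing. Its \emph{transcript} consists of all arms, messages and feedback.

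A \emph{filter} receives the reports, performs the audits, and gives the agent one feedback symbol per pull before the next round. It processes the pulls in \emph{streams} $a\in\cA$, and $m_a$ is the final number of pulls in stream $a$. We use two deployments.
\begin{itemize}
\item \emph{Local:} there is one stream per agent and arm, so $|\cA|=NK$. The filter sends no messages.
\item \emph{Shared:} there is one stream per arm, so $|\cA|=K$. Within a round, the agents take turns to broadcast their report, audit result and filter coins.
\end{itemize}
Our lower bounds allow a central controller that may audit any past pull at any time.

\begin{definition}[Clean outputs]\label{def:clean}
The outputs of a filter are \emph{$\delta$-clean with laws $(P_k)$} if the following holds for every protocol and every adversary. The output sequence of each stream can be extended to length $M$ so that these sequences and the protocol's random seed are jointly within total variation $\delta$ of the following model: all entries and the seed are independent, and the entries for arm $k$ have law $P_k$.
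\end{definition}

The transcript is a fixed function of the seed and these sequences. It is therefore within total variation $\delta$ of the transcript of the same protocol on the uncorrupted bandit $(P_k)$.

\section{Main Results}\label{sec:main}

We first build a device that samples a clean count from corrupted data, and then use it to construct the filters. Complete proofs are in the appendices.

\subsection{Sums of Coins with Biases Outside $[0,1]$}

For real $b_1,\dots,b_m$, write
\begin{equation}\label{eq:G}
G(z)=\prod_{i=1}^m(1-b_i+b_iz)=\sum_{j=0}^mp_jz^j.
\end{equation}
The coefficients sum to one. If all $b_i\in[0,1]$, they form the law of a sum of independent coins. In general they form a signed measure, whose \emph{negative mass} is $\sum_j\max\{-p_j,0\}$. A coin with $b_i\notin[0,1]$ has negative variance. The next lemma says that enough positive variance masks such coins.

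\begin{lemma}[Near positivity]\label{lem:pos}
Let $w_i=b_i(1-b_i)$, $W=\sum_iw_i$ and $A=\max\{1,\max_i|2b_i-1|\}$. If $\sum_i|w_i|\le3W$ and $W\ge(1200A)^2$, then the negative mass of \eqref{eq:G} is at most
\[
(m+1)\exp\big(-W/(120000A^2)\big).
\]
\end{lemma}

Appendix~\ref{app:pos} proves this by exponential tilting.

\subsection{Audited Counters}

Fix $\sigma\in(0,1]$, a number $\Lambda$ exceeding a large absolute constant, and a map $g$ from rewards to vectors with entries in $[\frac{1-\sigma}2,\frac{1+\sigma}2]$. For such a vector $y$, let $v(y)\triangleq\min_jy_j(1-y_j)$.

\begin{definition}[Audited counter]\label{def:counter}
A counter processes a block of at most $M$ pulls $(R_i,\tR_i)$, starting with balance $B_0=0$. At pull $i$ it sets
\[
q_i=\min\big\{1,\sigma\sqrt{\Lambda/B_{i-1}}\big\},
\]
with $q_i=1$ if $B_{i-1}=0$. It draws $V_i\sim\Ber(q_i)$ and audits if $V_i=1$. It puts $y_i=g(R_i)$ if $q_i=1$, and $y_i=g(\tR_i)$ otherwise. It then computes
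\begin{align*}
e_i&=V_i\big(g(R_i)-y_i\big)/q_i, & b_i&=y_i+e_i,\\
h_i&=2\sigma\|e_i\|/q_i, & B_i&=B_{i-1}+v(y_i)-2h_i.
\end{align*}
At the end of the block it forms \eqref{eq:G} from $(b_{i,j})_i$ for each coordinate $j$. It sets the negative coefficients to zero, normalizes, and draws a \emph{count} from the resulting law.
\end{definition}

The balance is an account of variance. Every pull makes a deposit, and a detected lie makes a withdrawal that covers its negative variance. Withdrawals raise the audit rate, so the counter needs no knowledge of $\Gamma$.

\begin{lemma}[Validity and cost]\label{lem:counter}
(i) After any number of pulls and in every coordinate, the negative mass of \eqref{eq:G} is surely at most $\xi\triangleq(M+1)e^{-c\Lambda}$.

(ii) Let the $R_i$ be fresh draws from a law with $\bar v\triangleq\bE v(g(R))>0$. Let $m$ be the number of pulls received, where $\{i\le m\}$ is determined before $R_i$ is drawn. With $\gamma_i=\|g(R_i)-g(\tR_i)\|$,
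\[
\bE\sum_{i\le m}V_i\le\bE\Big[\mathbf 1\{m\ge1\}+\frac{2\sigma\sqrt{\Lambda m}+17\sigma\sum_{i\le m}\gamma_i}{\bar v}\Big].
\]
\end{lemma}

Given the clean rewards, the \emph{ideal count} in coordinate $j$ is a sum of independent $\Ber(g_j(R_i))$ variables. It does not involve the adversary.

\begin{lemma}[Joint simulation]\label{lem:sim}
Run $n_c\le1/(2\xi)$ counters to completion, with independent coins, on blocks whose lengths and clean rewards are fixed. Select one coordinate of each counter in advance. The reports and the interleaving may depend on all earlier events, including earlier counts. Then the selected counts are jointly within total variation $3n_c\xi$ of independent ideal counts.
\end{lemma}

The proofs are in Appendices~\ref{app:counter} and~\ref{app:sim}.

\subsection{Removing the Corruption}\label{subsec:filter}

Fix $\rho,\delta\in(0,1)$, put $\eta\triangleq1-\rho$, and let $C_0$ be a large absolute constant. In each stream, the first $t_0=\lceil\Lambda/\eta^2\rceil$ pulls are audited. Later pulls are split into blocks, and a block that starts after $t$ pulls has length $\lceil\eta t/4\rceil$. Finished blocks feed a first-in first-out queue, from which later pulls are answered.

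\emph{Erasure filter.} Suppose that rewards and reports lie in a known finite set $\Omega$, and let $\Lambda=C_0\log(|\Omega|M/\delta)$.
\begin{itemize}
\item Each of the first $t_0$ pulls appends its clean reward to the queue.
\item Each block runs one scalar counter for every $x\in\Omega$, with $\sigma=1$ and $g(r)=(1-\eta/4)\mathbf 1\{r=x\}$. If the counts are $(J_x)$, it appends $J_x$ copies of each $x$, in uniformly random order.
\item After processing a pull, the filter removes and outputs the head of the queue with probability $\rho$. Otherwise, or if the queue is empty, it outputs the erasure symbol $\bot$.
\end{itemize}

\emph{Attenuation filter.} For rewards in $[0,1]^d$, let $\Lambda=C_0\log(dM/\delta)$, $\tau=(1+\rho)/2$, $\sigma=\rho/\tau$ and $g_j(r)=\frac12+\sigma(r_j-\frac12)$. Each coordinate has its own queue.
\begin{itemize}
\item Each of the first $t_0$ pulls appends a $\Ber(g_j(R))$ bit to queue $j$.
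\item Each block runs one $d$-dimensional counter. If the block has length $\ell$ and counts $(J_j)$, it appends $J_j$ ones and $\ell-J_j$ zeros to queue $j$, in uniformly random order.
\item After processing a pull, coordinate $j$ of the output is removed from the head of queue $j$ with probability $\tau$. Otherwise, or if the queue is empty, it is a fair bit.
\end{itemize}

\begin{theorem}[Corruption can be removed]\label{thm:main}
In either deployment, the following hold for every instance, protocol and adversary.

(a) The outputs of the erasure filter are $\delta$-clean, where $P_k$ is the law of a sample from $\cD_k$ that is independently replaced by $\bot$ with probability $\eta$. If $\cD_k(x)\ge\kappa$ for all $k$ and $x\in\Omega$, then
\[
\bE\hn\le\frac{C}{\kappa^2\eta^2}\,\bE\Big[\sum_{a\in\cA}\sqrt{\Lambda m_a}+\hG_0\Big].
\]

(b) For each $j\in[d]$, the $j$-th coordinates of the outputs of the attenuation filter are $(\delta/d)$-clean with laws $\Ber\big(\frac12+\rho(\mu_{k,j}-\frac12)\big)$. Moreover,
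\[
\bE\hn\le\frac{C}{\eta^2}\,\bE\Big[|\cA|\Lambda+\rho\sum_{a\in\cA}\sqrt{\Lambda m_a}+\rho^2\hG\Big].
\]
\end{theorem}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:sim} replaces all counts by ideal ones, after which each queue receives an i.i.d.\ sequence. The queue is read slightly more slowly than it is filled, so with high probability it never runs dry. Block lengths grow geometrically, and summing Lemma~\ref{lem:counter}(ii) gives the cost. Appendix~\ref{app:main} has the details.
\end{proof}

Neither filter knows $\Gamma$ or $\kappa$. Part (a) restores the joint law of the objectives, so it also applies to criteria that depend on more than the means. Part (b) assumes nothing about $\cD_k$, and for $d>1$ it restores each coordinate separately.

\begin{corollary}[Transfer of clean guarantees]\label{cor:transfer}
Let $d=1$ and $\phi(x)=x$. Suppose a protocol has expected regret $\mathcal R$ on the clean Bernoulli bandit with means $\frac12+\rho(\mu_k-\frac12)$. Behind the attenuation filter, its expected regret against any adversary is at most $\mathcal R/\rho+\delta M$. Against budget $\Gamma$,
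\[
\bE\hn\le\frac{C}{\eta^{2}}\cdot
\begin{cases}
\sqrt{KNT\Lambda}+\Gamma&\text{(shared)},\\
N\sqrt{KT\Lambda}+\Gamma&\text{(local)}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Attenuation multiplies every gap by $\rho$, and regret is a function of the transcript with values in $[0,M]$. Next, $\sum_a\sqrt{m_a}\le\sqrt{|\cA|M}$. The term $|\cA|\Lambda$ is absorbed because $\hn\le M$ and $\min\{M,|\cA|\Lambda\}\le\sqrt{|\cA|M\Lambda}$.
\end{proof}

\subsection{Lower Bound for Filters}

\begin{theorem}[The audit cost is optimal]\label{thm:opt}
Let $d=1$, $\delta\le1/64$ and $\rho^2M\ge256K\log(1/\delta)$. Consider any filter whose outputs are $\delta$-clean with laws $\Ber(\frac12+\rho(\mu_k-\frac12))$ on all Bernoulli instances. Run the round-robin protocol on the instance with all means $\frac12$.
\begin{enumerate}
\item For every $\Gamma\in[0,M]$, some adversary with $\bE\hG\le\Gamma$ forces
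\[
\bE\hn\ge c\big(\rho\sqrt{KM\log(1/\delta)}+\rho^2\Gamma\big).
\]
\item If the filter uses announced verification instead, then $\bE\hn\ge c\rho^2M$ even when nothing is corrupted.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. For $\delta\le1/M$ and $\rho$ bounded away from one, part 1 matches the shared attenuation filter up to a constant factor, logarithm included. The theorem also applies to erasure filters on $\{0,1\}$, since erasures can be replaced by fair bits. Part 2 shows that announced verification admits no sublinear version of Theorem~\ref{thm:main}.

\subsection{Team Regret Under a Fixed Audit Budget}

A smaller $\rho$ weakens the signal and saves audits. This yields the optimal trade-off. For $\nu\ge1$ and $0\le\Gamma\le M$, define
\[
F(\nu,\Gamma)\triangleq\sqrt{KM}+\frac{KM}{\nu}+\sqrt{\frac{KM\Gamma}{\nu}}.
\]

\begin{theorem}[Regret, audits and corruption]\label{thm:regret}
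Let $N\le KT$, and require $\hn\le\nu$ surely.
\begin{enumerate}
\item In the shared deployment, an algorithm that does not know $\Gamma$ has $\bE\Reg\le\widetilde O(L\,F(\nu,\Gamma))$ against every adversary with budget $\Gamma$. If $\Gamma$ is known, $\widetilde O(L(\sqrt{KM}+K\Gamma))$ is attainable with no audits.
\item Let $d=1$ and $\phi(x)=x$. For every algorithm, even one that knows $\Gamma$, some instance and adversary with budget $\Gamma$ force
\begin{equation}\label{eq:minimax}
\bE\Reg\ge c\min\big\{M,\ \sqrt{KM}+K\Gamma,\ F(\nu,\Gamma)\big\}.
\end{equation}
Under announced verification, \eqref{eq:minimax} holds with $F$ replaced by $\sqrt{KM}+M\sqrt{K/\nu}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For the upper bound, run ordinary arm elimination behind the attenuation filter, and halve $\rho$ whenever a quota of audits is spent. For the lower bound, the adversary hides the best arm and scatters mean-zero lies over the inferior arms. A detected lie then says little about where the best arm is. See Appendix~\ref{app:regret}.
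\end{proof}

Thus \eqref{eq:minimax} is the minimax regret for a known budget, up to logarithms. The audit-free bound is the usual widening of confidence intervals \cite{lykouris}. The smaller $\widetilde O(\Gamma)$ term in \cite{shi} uses radii that depend on the corruption of each individual arm. The bound for announced verification extends \cite[Thm.~4]{rangi} to finite budgets.

For example, fix $K$ and let $\Gamma=\nu=M^{2/3}$. Announced verification leaves regret $\Omega(M^{2/3})$, which is no better than not verifying. The same number of audits gives $\widetilde O(\sqrt M)$.

\begin{corollary}[Identification threshold]\label{cor:gap}
Suppose the best arm is unique, let $\Delta_{\min}$ be the smallest positive gap, and let $\Lambda=C_0\log(dM^2)$. In the shared deployment, an algorithm that knows neither $\Delta_{\min}$ nor $\Gamma$ satisfies, against budget $\Gamma$,
\begin{align*}
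\bE\Reg&\le C\big(LN+KL^2\Lambda/\Delta_{\min}\big),\\
\bE\hn&\le C\big(KL\Lambda/\Delta_{\min}+\sqrt{KN\Lambda}+\Gamma\big).
\end{align*}
\end{corollary}

This is also proved in Appendix~\ref{app:regret}.

\section{Conclusion}

Unannounced audits reduce adversarial corruption to independent erasures, for every protocol at once. The price is the square root of the number of pulls in each stream, up to a logarithmic factor, plus a constant number of audits per unit of corruption. Both terms are necessary. We have not optimized the absolute constants, which are large, or the dependence on $\eta$ and $\kappa$. The shared deployment needs agents to speak in turn within a round, while the local one needs no communication.

\begin{thebibliography}{99}
\bibitem{lykouris} T. Lykouris, V. Mirrokni, and R. Paes Leme, ``Stochastic bandits robust to adversarial corruptions,'' in \emph{Proc. STOC}, 2018.
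\bibitem{gupta} A. Gupta, T. Koren, and K. Talwar, ``Better algorithms for stochastic bandits with adversarial corruptions,'' in \emph{Proc. COLT}, 2019.
\bibitem{hu} Z. Hu and C. Chen, ``A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond,'' arXiv:2502.07514, 2025.
\bibitem{rangi} A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti, ``Saving stochastic bandits from poisoning attacks via limited data verification,'' in \emph{Proc. AAAI}, 2022; arXiv:2102.07711.
\bibitem{shi} M. Shi, ``Communication-corruption coupling and verification in cooperative multi-objective bandits,'' arXiv:2601.11924, 2026.
\bibitem{gtz} T. Gouleakis, C. Tzamos, and M. Zampetakis, ``Certified computation from unreliable datasets,'' in \emph{Proc. COLT}, 2018.
\bibitem{ftz} D. Fotakis, C. Tzamos, and E. Zampetakis, ``Who to trust for truthfully maximizing welfare?'' arXiv:1507.02301, 2015.
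\bibitem{zrnic} T. Zrnic and E. Cand\`es, ``Active statistical inference,'' in \emph{Proc. ICML}, 2024.
\bibitem{ao} R. Ao, H. Chen, S. Gao, H. Li, and D. Simchi-Levi, ``Designing service systems from textual evidence,'' arXiv:2601.21471, 2026.
\bibitem{mitra} S. Mitra and A. Gopalan, ``On adaptivity in information-constrained online learning,'' in \emph{Proc. AAAI}, 2020.
\bibitem{cgr} C. Canonne, T. Gouleakis, and R. Rubinfeld, ``Sampling correctors,'' arXiv:1504.06544, 2015.
\bibitem{lou} M. Lou, G. Bresler, and A. Pananjady, ``Computationally efficient reductions between some statistical models,'' arXiv:2402.07717, 2024.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, pp.~48--77, 2002.
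\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

\subsection{Step 1: The Second Derivative Near Zero}

Put $r=1/(200A)$, so that $r^2W\ge36$. For complex $\zeta$, write $1-b_i+b_ie^\zeta=e^{\zeta/2}D_i(\zeta)$, where
\[
D_i(\zeta)=\cosh(\zeta/2)+(2b_i-1)\sinh(\zeta/2).
\]
For $|\zeta|\le2r$ we have $|D_i(\zeta)-1|\le A(e^r-1)\le0.0051$, and hence $|D_i(\zeta)^{-2}-1|\le1/90$. On this disc the function $\psi(\zeta)=\sum_i(\zeta/2+\log D_i(\zeta))$ is analytic, with $\psi(0)=0$ and $e^{\psi(\zeta)}=G(e^\zeta)$. Differentiation gives $\psi''=\sum_iw_i/D_i^2$. Since $\sum_i|w_i|\le3W$,
\begin{equation}\label{eq:second}
|\psi''(\zeta)-W|\le W/30\qquad(|\zeta|\le2r).
\end{equation}

\subsection{Step 2: Decay on Circles}

For real $\theta\in[-r,r]$, Cauchy's formula gives
\[
p_j=\frac{e^{\psi(\theta)-j\theta}}{2\pi}\int_{-\pi}^{\pi}\chi(t)\,dt,\quad
\chi(t)=\frac{G(e^{\theta+\mathrm it})}{G(e^\theta)}e^{-\mathrm ijt}.
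\]
Computing the squared modulus of each factor yields
\[
|\chi(t)|^2=\prod_i\Big(1-\frac{2w_i(1-\cos t)}{D_i(\theta)^2}\Big).
\]
Every factor is nonnegative, so $1+x\le e^x$ may be applied to each. By \eqref{eq:second} and $1-\cos t\ge2t^2/\pi^2$,
\begin{equation}\label{eq:decay}
|\chi(t)|\le e^{-\psi''(\theta)(1-\cos t)}\le e^{-Wt^2/6}\quad(|t|\le\pi).
\end{equation}

\subsection{Step 3: Central Coefficients Are Positive}

If $\psi'(-r)\le j\le\psi'(r)$, choose $\theta\in[-r,r]$ with $\psi'(\theta)=j$. For $|t|\le r$, Taylor's formula and \eqref{eq:second} give $\chi(t)=e^{-Wt^2/2+E(t)}$ with $|E(t)|\le Wt^2/60$. Since $\operatorname{Re}e^E\ge2-e^{|E|}$,
\[
\operatorname{Re}\chi(t)\ge2e^{-Wt^2/2}-e^{-29Wt^2/60}\qquad(|t|\le r).
\]
Use \eqref{eq:decay} for $|t|>r$ and substitute $s=t\sqrt W$. Then $\sqrt W\int\operatorname{Re}\chi$ is at least
\[
2\sqrt{2\pi}-\sqrt{60\pi/29}-3\int_{|s|>6}e^{-s^2/6}ds>0.
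\]
Thus $p_j>0$.

\subsection{Step 4: The Other Coefficients Are Small}

If $j>\psi'(r)$, take $\theta=r$. If $j<\psi'(-r)$, take $\theta=-r$. In both cases $|\chi|\le1$, and expanding $\psi(0)=0$ around $\theta$ gives
\[
|p_j|\le e^{\psi(\theta)-\theta\psi'(\theta)}\le e^{-29Wr^2/60}\le e^{-Wr^2/3}.
\]
There are at most $m+1$ such coefficients. \qed

\section{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

Write $v_i=v(y_i)\in[0,1/4]$, and note that $\|e_i\|\le\sigma/q_i$.

\subsection{Step 1: The Balance Stays Nonnegative}

If $q_i=1$, then $h_i=0$. Otherwise $h_i\le2\sigma^2/q_i^2=2B_{i-1}/\Lambda$. For $\Lambda\ge8$, induction gives
\begin{equation}\label{eq:balance}
B_i\ge B_{i-1}/2+v_i\ge v_i\ge0.
\end{equation}

\subsection{Step 2: Negative Mass}

Fix a coordinate $j$ and a number $m$ of processed pulls. Since $|1-2y_{i,j}|\le\sigma$,
\[
w_i\triangleq b_{i,j}(1-b_{i,j})\ge v_i-\sigma\|e_i\|-\|e_i\|^2\ge v_i-h_i.
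\]
Let $U=\sum_{i\le m}v_i$ and $H=\sum_{i\le m}h_i$. By \eqref{eq:balance}, $U\ge2H$, so $W\ge U-H\ge U/2\ge H$. The negative parts of the $w_i$ sum to at most $H$. Therefore $\sum_i|w_i|\le W+2H\le3W$.

If all $b_{i,j}\in[0,1]$, there is no negative mass. Otherwise $A=\max_i|2b_{i,j}-1|>1$, and the maximum is attained at an index with $q_i<1$. At that index $A\le\sigma+2\sigma/q_i\le3\sigma/q_i$, so
\[
A^2\le9B_{i-1}/\Lambda\le9U/\Lambda\le18W/\Lambda.
\]
Lemma~\ref{lem:pos} now proves (i).

\subsection{Step 3: A Square-Root Potential}

Let $s_i=\max\{B_{i-1},\sigma^2\Lambda\}$ and $u_i=B_{i-1}+\sigma^2\Lambda$. Then $q_i=\sigma\sqrt{\Lambda/s_i}$ and $s_i\le u_i\le2s_i$.

For $i\ge2$ we have $s_i\ge1/8$. This is clear if $\sigma\ge1/2$. If $\sigma<1/2$, it follows from \eqref{eq:balance} and $v_{i-1}\ge(1-\sigma^2)/4$. Hence $u_i+v_i\le4s_i$, and
\[
\sqrt{u_{i+1}}-\sqrt{u_i}\ge\frac{v_i}{2\sqrt{u_i+v_i}}-\frac{2h_i}{\sqrt{u_i}}\ge\frac{q_i(v_i-8h_i)}{4\sigma\sqrt\Lambda}.
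\]
Summed over $2\le i\le m$, the left side is at most $\sqrt{B_m}\le\sqrt m/2$. So on every path
\begin{equation}\label{eq:path}
\sum_{i=2}^mq_iv_i\le2\sigma\sqrt{\Lambda m}+8\sum_{i=2}^mq_ih_i.
\end{equation}

The function $v$ is $\sigma$-Lipschitz on the range of $g$, so $q_iv_i\ge q_iv(g(R_i))-\sigma\gamma_i$. Both $q_i$ and $\{i\le m\}$ are determined before $R_i$ is drawn. We may therefore replace $v(g(R_i))$ by $\bar v$ in expectation. Averaging over $V_i$ bounds the conditional mean of $q_ih_i=2\sigma\|e_i\|$ by $2\sigma\gamma_i$. Taking expectations in \eqref{eq:path},
\[
\bar v\,\bE\sum_{i=2}^mq_i\le\bE\Big[2\sigma\sqrt{\Lambda m}+17\sigma\sum_{i\le m}\gamma_i\Big].
\]
Adding the first pull proves (ii). \qed

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

At each moment, attach a signed measure to every counter, using its selected coordinate. If its count has been drawn, take the point mass at that count. Otherwise take the coefficients of
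\[
\prod_{i\text{ processed}}(1-b_i+b_iz)\prod_{i\text{ remaining}}\big(1-g(R_i)+g(R_i)z\big).
\]
The second product is a probability generating function. By Lemma~\ref{lem:counter}(i), each measure therefore has $\ell_1$ norm at most $1+2\xi$.

Let $\pi$ be the tensor product of these measures. Initially $\pi$ is the law of the independent ideal counts. At the end it is the point mass at the actual counts, so its expectation is their joint law. Only two kinds of step change $\pi$.

\emph{A counter processes a pull.} One value $g(R_i)$ is replaced by $b_i$. The measure $\pi$ is affine in this value. Given everything before the coin $V_i$, including the report, $b_i$ has mean $g(R_i)$. So $\bE\pi$ is unchanged.

\emph{A counter draws its count.} Its measure is replaced by a point mass whose conditional mean is the normalized positive part. That law is at $\ell_1$ distance at most $2\xi$ from the signed measure. So $\bE\pi$ moves by at most $2\xi(1+2\xi)^{n_c}\le2e\xi$ in $\ell_1$.

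There are $n_c$ steps of the second kind, and total variation is half the $\ell_1$ distance. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Step 1: Passing to Ideal Counts}

Give each stream an independent i.i.d.\ tape of clean rewards, which its pulls read in order. For the analysis only, continue every stream after round $T$ with honest reports, until it has $M$ pulls and its last block is complete. All blocks now have deterministic lengths of at most $M$. There are at most $M^2$ streams. So the number $n_c$ of counters is at most $|\Omega|M^3$ in (a) and $M^3$ in (b). In (b), fix a coordinate $j$.

Draw in advance all randomness of the filter other than that of the counters. This consists of the coins for the first $t_0$ pulls, the coins for reading the queue, the fair bits, and a permutation for each block and each possible list length. The outputs are a fixed function of this randomness, the tapes and the counts.

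Condition on this randomness, the tapes and the protocol's seed, and apply Lemma~\ref{lem:sim}. At a cost of $3n_c\xi$ in total variation, we may assume that the counts are ideal. The streams are then independent of one another and of the seed. Steps 2 and 3 concern this ideal model.

\subsection{Step 2: Each Queue Receives an I.I.D.\ Sequence}

In (a), the ideal counts of a block arise by keeping each clean reward independently with probability $1-\eta/4$ and counting the kept symbols. Given the kept positions, the kept rewards are i.i.d.\ from $\cD_k$. A uniformly random ordering of their multiset has the same law.

In (b), the ideal count of a block of length $\ell$ is $\Bin(\ell,g_j(\mu_k))$, because $g$ is affine. The random ordering therefore gives i.i.d.\ $\Ber(g_j(\mu_k))$ bits.

In both cases, the appended symbols form an initial segment of an infinite i.i.d.\ sequence that is independent of the reading coins and fair bits. If the filter read from this infinite sequence, its outputs would be exactly i.i.d.\ with the stated law. In (b), their mean would be
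\[
\tau g_j(\mu_k)+\tfrac{1-\tau}2=\tfrac12+\rho(\mu_{k,j}-\tfrac12).
\]
The outputs agree with these unless the filter tries to read an empty queue.

\subsection{Step 3: The Queue Does Not Run Dry}

This cannot happen during the first $t_0$ pulls. After $i>t_0$ pulls, fewer than $\eta i/4$ of them lie in an unfinished block.

In (a), the number of appended symbols dominates a binomial variable with at most $i$ trials and mean at least $(1-\eta/4)^2i\ge(1-\eta/2)i$. The number of attempted reads is $\Bin(i,1-\eta)$. In (b), at least $(1-\eta/4)i$ symbols have been appended, and the number of attempted reads is $\Bin(i,1-\eta/2)$.

In either case, a shortage requires one of at most two binomial variables to deviate by $\eta i/4$ in a specified direction. By Hoeffding's inequality, this has probability at most $2e^{-\eta^2i/8}\le2e^{-\Lambda/8}$. The total error is thus at most
\[
3n_c(M+1)e^{-c\Lambda}+2M^3e^{-\Lambda/8}.
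\]
For large $C_0$ this is at most $\delta$ in (a) and $\delta/d$ in (b). The condition $n_c\le1/(2\xi)$ then holds as well.

\subsection{Step 4: Counting the Audits}

Return to the actual run. Consider a stream with $m$ pulls, of which $m_\beta$ fall in block $\beta$. The starting points $t<m$ of its nonempty blocks grow by a factor of at least $1+\eta/4$. A block starting at $t$ has length at most $\eta t/2$. Hence there are at most $C\Lambda/\eta$ nonempty blocks, and summing a geometric series gives
\begin{equation}\label{eq:geom}
\sum\nolimits_\beta\sqrt{m_\beta}\le C\sqrt{m/\eta}.
\end{equation}

In (a), the initial audits number $\min\{m,t_0\}\le\sqrt{2\Lambda m}/\eta$. Each block has $|\Omega|\le1/\kappa$ counters, each with $\bar v\ge\eta\kappa/6$. An altered report has $\gamma_i\le1$ in two counters and $\gamma_i=0$ in the others. Sum Lemma~\ref{lem:counter}(ii) over all counters, using \eqref{eq:geom} and $\mathbf 1\{m_\beta\ge1\}\le\sqrt{m_\beta}$. This gives the bound in (a).

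In (b), we have $\sigma\le2\rho$, $\bar v\ge(1-\sigma^2)/4\ge\eta/8$ and $\gamma_i=\sigma\|R_i-\tR_i\|$. The initial audits and the indicator terms contribute at most $C\Lambda/\eta^2$ per stream. Lemma~\ref{lem:counter}(ii) and \eqref{eq:geom} give the other two terms. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\subsection{Step 1: Masked Arms}

For $\eps\in[0,1/4]$ and $\Delta\in[0,1/8]$, define a law $\cM(\eps,\Delta)$ for a pair of bits $(R,\tR)$. The report $\tR$ is fair, and
\[
\Pr(R=0\mid\tR=1)=\eps,\quad\Pr(R=1\mid\tR=0)=\eps+2\Delta.
\]
Then $\bE R=\frac12+\Delta$ and $\Pr(R\ne\tR)=\eps+\Delta$. An adversary realizes this law by drawing $\tR$ from its conditional law given $R$.

Let $\bP$ and $\bQ_k$ be environments with i.i.d.\ pairs on every arm. Suppose they differ only on arm $k$, which has law $\cM(\eps,0)$ under $\bP$ and $\cM(\eps,\Delta)$ under $\bQ_k$, with $\Delta>0$. Let $\hn_k$ count the audits of arm $k$.

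Reports have the same law in both environments. Given all observations, the clean reward of an unaudited pull has its conditional law given its own report. These conditional laws differ only for a report $0$ on arm $k$. The chain rule and the bound $\KL(\Ber(p)\|\Ber(q))\le(p-q)^2/(q(1-q))$ give, for the laws of the observations,
\begin{equation}\label{eq:kl}
\KL(\bP\|\bQ_k)\le\frac{8\Delta^2}{\eps+2\Delta}\,\bE_\bP\hn_k.
\end{equation}
Under announced verification, a verified pull of arm $k$ shows $\Ber(\frac12)$ or $\Ber(\frac12+\Delta)$, and other pulls carry no information. So in that model
\begin{equation}\label{eq:kl2}
\KL(\bP\|\bQ_k)\le8\Delta^2\,\bE_\bP\hn_k.
\end{equation}

\subsection{Step 2: Clean Outputs Give a Test}

Let $\eps=\Gamma/(4M)$, and under $\bP$ give every arm the law $\cM(\eps,0)$. Then $\bE_\bP\hG\le\Gamma$. Round-robin play pulls each arm at least $m=\lfloor M/K\rfloor\ge M/(2K)$ times. Set
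\[
\Delta=\rho^{-1}\sqrt{2\log(1/\delta)/m}\le1/8.
\]
Let $\cE_k$ be the event that the first $m$ outputs for arm $k$ average more than $\frac12+\rho\Delta/2$. By Hoeffding's inequality and cleanness, $\bP(\cE_k)+\bQ_k(\cE_k^c)\le4\delta$.

The Bretagnolle--Huber inequality \cite[Thm.~14.2]{ls} states that $\bP(\cE)+\bQ(\cE^c)\ge\frac12e^{-\KL(\bP\|\bQ)}$ for every event $\cE$. The outputs are a randomized function of the observations, so
\[
\KL(\bP\|\bQ_k)\ge\log\tfrac1{8\delta}\ge\tfrac12\log\tfrac1\delta.
\]
Now \eqref{eq:kl} gives
\[
\bE_\bP\hn_k\ge\frac{\eps+2\Delta}{16\Delta^2}\log\frac1\delta
\ge c\Big(\eps\rho^2m+\rho\sqrt{m\log\tfrac1\delta}\Big).
\]
Summing over $k$ proves part 1. For part 2, take $\eps=0$. Then \eqref{eq:kl2} gives $\bE_\bP\hn_k\ge\rho^2m/32$. \qed

\section{Proofs of Theorem~\ref{thm:regret} and Corollary~\ref{cor:gap}}\label{app:regret}

\subsection{Step 1: Elimination Behind the Filter}

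Use the shared attenuation filter with $\rho\le1/2$ and $\delta=1/M$. All arms start active. Pulls are assigned by a pointer that cycles through $[K]$ and skips inactive arms. After $t$ rounds, each active arm has at least $s_t=\lfloor Nt/K\rfloor$ pulls.

If $s_t\ge1$, let $\bar Y_k$ be the average of the first $s_t$ outputs of an active arm $k$. Define $\widehat\mu_{k,j}$ by clipping $\frac12+(\bar Y_{k,j}-\frac12)/\rho$ to $[0,1]$, and put
\[
\beta_t=\rho^{-1}\sqrt{\log(2dKM^2)/(2s_t)}.
\]
Remove every arm whose value $\phi(\widehat\mu_k)$ is more than $2L\beta_t$ below the largest active value.

Apply Theorem~\ref{thm:main}(b) and Hoeffding's inequality to each coordinate, and take a union bound. With probability at least $1-2/M$, we have $\|\widehat\mu_k-\mu_k\|\le\beta_t$ throughout. On this event a best arm survives, and every arm that survives round $t$ has gap at most $4L\beta_t$. Gaps never exceed $L$. So for $t\ge1$, including when $s_t=0$, each pull in round $t+1$ costs at most $CL\rho^{-1}\sqrt{K\Lambda/(Nt)}$. The regret of the first $t$ rounds is therefore at most
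\begin{equation}\label{eq:elim}
LN+CL\rho^{-1}\sqrt{KNt\Lambda}.
\end{equation}
If $N\le KT$, then $N\le\sqrt{KM}$, and we obtain
\begin{align}
\bE\Reg&\le CL\rho^{-1}\sqrt{KM\Lambda},\label{eq:r}\\
\bE\hn&\le C\big(K\Lambda+\rho\sqrt{KM\Lambda}+\rho^2\Gamma\big).\label{eq:a}
\end{align}

If $\Gamma$ is known, run the same rule on the raw reports with $\rho=1$, and add $\Gamma/s_t$ to $\beta_t$. This adds at most $CLK\Gamma\log(eT)$ to the regret and uses no audits.

\subsection{Step 2: Corollary~\ref{cor:gap}}

Take $\rho=1/2$ and switch the filter off when one arm remains. On the good event of Step 1, this happens within
\[
M_0=C\big(N+K\Lambda L^2/\Delta_{\min}^2\big)
\]
pulls, unless the horizon ends first. On that event, \eqref{eq:elim} applies with $Nt\le M_0$, and $\sum_a\sqrt{m_a}\le\sqrt{KM_0}$ in Theorem~\ref{thm:main}(b). The complementary event has probability at most $2/M$. The stated bounds follow from $\Delta_{\min}\le L$ and $\sqrt{KN\Lambda}\le N+K\Lambda$.

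\subsection{Step 3: A Hard Budget and Unknown Corruption}

Let $\bar\ell=\lceil\log_2M\rceil$. In epoch $\ell=1,\dots,\bar\ell$, run Step 1 afresh with $\rho=2^{-\ell}$. If the filter requests more than $\lfloor\nu/\bar\ell\rfloor$ audits, refuse the request and start the next epoch in the next round. In epoch $\bar\ell+1$, play arbitrarily without auditing. Then $\hn\le\nu$.

Each of the first $\bar\ell$ epochs is a prefix of an unrestricted run. By \eqref{eq:r}, the conditional expected regret of epoch $\ell$ is at most $CL2^\ell\sqrt{KM\Lambda}$. This also holds for $\ell=\bar\ell+1$, since $2^{\bar\ell}\ge M$. By \eqref{eq:a} and Markov's inequality, epoch $\ell$ is abandoned with conditional probability at most
\begin{equation}\label{eq:abandon}
C\bar\ell\big(K\Lambda+2^{-\ell}\sqrt{KM\Lambda}+4^{-\ell}\Gamma\big)/\nu.
\end{equation}

Let $C'$ be a large constant. If $\nu\le C'K\Lambda\bar\ell$, the trivial bound $LM$ is already $\widetilde O(LKM/\nu)$. Otherwise \eqref{eq:abandon} is at most $1/4$ as soon as
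\[
2^\ell\ge\lambda\triangleq2+C'\Big(\bar\ell\sqrt{KM\Lambda}/\nu+\sqrt{\bar\ell\,\Gamma/\nu}\Big).
\]
Hence $\sum_\ell2^\ell\Pr(\text{epoch $\ell$ starts})\le C\lambda$. The expected regret is at most $CL\lambda\sqrt{KM\Lambda}=\widetilde O(LF(\nu,\Gamma))$, which proves part 1.

\subsection{Step 4: The Lower Bound}

Let $\mathcal R$ be the worst-case expected regret of the algorithm against budget $\Gamma$. For $M\ge K$, any single learner making $M$ pulls has expected regret at least $c\sqrt{KM}$ on some clean Bernoulli instance \cite[Thm.~5.1]{auer}. Such a learner can simulate the team, so $\mathcal R\ge c\sqrt{KM}$. If $\mathcal R>K\Gamma/48000$, then \eqref{eq:minimax} follows. Assume the contrary, and set
\[
\eps=\frac{\Gamma}{20M},\qquad
\Delta=\frac1{1200}\min\Big\{1,\max\Big\{\frac K\nu,\sqrt{\frac{K\eps}\nu}\Big\}\Big\}.
\]

Under $\bP$, arm $1$ is an uncorrupted $\Ber(\frac12+\frac\Delta2)$ arm, and the others have law $\cM(\eps,0)$. Under $\bQ_k$, for $k\ne1$, arm $k$ has law $\cM(\eps,\Delta)$ instead. Let $\bP'$ and $\bQ_k'$ be the admissible versions, in which the adversary stops just before exceeding $\Gamma$. Couple each with its unrestricted version. They agree whenever the unrestricted run has $\hG\le\Gamma$.

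Let $Z_k$ count the pulls of arm $k$, and let
\[
\cE=\Big\{\sum\nolimits_{k\ne1}Z_k\le20\mathcal R/\Delta\Big\}.
\]
Markov's inequality gives $\bP'(\cE)\ge0.9$ and $\bP(\hG>\Gamma)\le0.05$. Hence $\bP(\cE)\ge0.85$. By averaging, some $k\ne1$ satisfies both
\[
\bE_\bP[Z_k\mathbf 1_\cE]\le\frac{60\mathcal R}{\Delta(K-1)},\qquad\bE_\bP\hn_k\le\frac{3\nu}{K-1}.
\]
Put $z=1200\mathcal R/(\Delta(K-1))$ and $\cE'=\cE\cap\{Z_k\le z\}$. Then $\bP(\cE')\ge0.8$. By \eqref{eq:kl},
\[
\KL(\bP\|\bQ_k)\le\frac{48\nu}K\min\Big\{\frac\Delta2,\frac{\Delta^2}\eps\Big\}\le0.02.
\]
Pinsker's inequality gives $\bQ_k(\cE')\ge0.7$.

On $\cE'$, all corruption falls on the other arms or on the first $\lfloor z\rfloor$ pulls of arm $k$. Under $\bQ_k$, the corruption of those pulls has mean at most $\eps M+\Delta z\le\Gamma/10$. Therefore $\bQ_k'(\cE')\ge0.6$.

In this environment arm $1$ has gap $\Delta/2$, so the regret on $\cE'$ is at least $\Delta M/2-10\mathcal R$. Thus $\mathcal R\ge0.6(\Delta M/2-10\mathcal R)$, which gives $\mathcal R\ge\Delta M/24$. Together with $\mathcal R\ge c\sqrt{KM}$, this proves \eqref{eq:minimax}.

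For announced verification, repeat the argument with $\eps=0$ and $\Delta=\frac1{1200}\min\{1,\sqrt{K/\nu}\}$, using \eqref{eq:kl2} in place of \eqref{eq:kl}. \qed

\end{document}
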